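# The Number of Automata in Linear Threshold Models of Multiplexer Tasks

Claude

*Autonomous unpublished manuscript*

*Abstract* — **Mukhopadhyay and Thathachar represent a multiplexer with $r$ data lines and known address lines by a team of $r^2$ three-action learning automata. We determine how far this number can be lowered in models whose output is the sign of a linear combination of fixed, arbitrary functions of the input. If the data lines are assigned to the addresses by an unknown permutation and may be inverted, the minimum is exactly $r(r+1)/2$. Without inversions it lies between $r(r-1)/2+1$ and $r(r+1)/2-1$. These values allow large finite action sets. With three actions per automaton, the minimum is $(1/2+o(1))r^2$ in both cases. More generally, suppose that inversions are allowed and the assignment is constrained by an integer polymatroid. Then the minimum, which is the sign-rank of the class of tasks, equals the optimum of the linear ordering problem for that polymatroid. The results concern the size of the team and not its speed of learning.**

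## I. Introduction

A MULTIPLEXER task asks a learning system to associate each address with a data line. The input consists of an address and one bit on each of $r$ data lines. The correct output is the bit on the line to which the address is wired, and the wiring is unknown.

A team of learning automata can be applied once the unknown function has been written in terms of parameters. Each automaton controls one parameter, and its actions are the values that the parameter may take. The size of the team is thus fixed by the representation.

Mukhopadhyay and Thathachar [1] use one automaton per minterm for a general Boolean function. For multiplexers with $r=2^K$ data lines and $K$ known address lines, they reduce the team to $r^2$ automata with actions $\{-1,0,1\}$. Each automaton holds the coefficient of one data line multiplied by a product of address bits. We ask how small the team can be if these terms are replaced by arbitrary functions of the input and their weighted sum is passed through a threshold.

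The least number of terms in such a model is the *sign-rank*, or dimension complexity, of the class of tasks [2]. Two standard lower bounds fall well short of $r^2$ for multiplexers. The VC dimension is $O(r\log r)$, and Forster's spectral bound [3] gives $r$.

The closest earlier work is topological. Hatami, Hosseini, and Meng [4] applied the Borsuk–Ulam theorem to sign-rank, and Chornomaz, Moran, and Waknine [5] studied the spheres contained in a concept class. Frick, Hosseini, and Vasileuski [6] gave a general framework and determined the sign-rank of the Gap Hamming Distance problem up to lower order terms. If every address may choose its line independently, the class is a product, and this method gives $r^2$ directly. We claim no novelty for that case. In a multiplexer, however, two addresses cannot share a line, and this changes the answer.

We show that the answer is exactly $r(r+1)/2$ when data lines may be inverted. This is a special case of a formula for every polymatroid constraint on the wiring (Theorem 1). Forbidding inversions changes the count by at most a linear term (Theorem 2). For matroid constraints, three actions per automaton suffice at the cost of $o(r^2)$ further automata (Theorem 3). Thus half of the team in [1] can be removed asymptotically, and no linear threshold model can remove more.

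## II. Linear Threshold Models

Write $[k]=\{1,\dots,k\}$. There are $m\ge2$ addresses and $r\ge2$ data lines. An input is a pair $(a,y)$ with $a\in[m]$ and $y\in\{-1,1\}^r$. A *wiring* $w:[m]\to[r]$ and a *polarity* $\sigma:[m]\to\{-1,1\}$ define the task

$$f_{w,\sigma}(a,y)=\sigma(a)\,y_{w(a)}. \tag{1}$$

The task is *without inversions* if $\sigma\equiv1$.

A *model with $d$ automata* is a map $\phi$ from inputs to $\mathbb R^d$, whose components are called *terms*. It *represents* a task $f$ if there is a $\theta\in\mathbb R^d$ such that

$$f(a,y)\,\langle\theta,\phi(a,y)\rangle>0\qquad\text{for all }(a,y). \tag{2}$$

The map $\phi$ is fixed before the task is known, and the $i$th automaton has to find $\theta_i$. There are finitely many tasks, so finite action sets always suffice.

With data bits written as $\pm1$, the minterm model, the group selector model, and the $r^2$ model of [1] all have this form. A fixed offset in the threshold can be absorbed in one more term. Models in which the parameters enter nonlinearly, for example by naming a line directly, are outside the definition.

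### A. Constraints on the Wiring

Let $\rho$ be an integer polymatroid on the data lines. This means that $\rho$ is a nondecreasing integer-valued function on subsets of $[r]$, with $\rho(\emptyset)=0$ and

$$\rho(S\cup S')+\rho(S\cap S')\le\rho(S)+\rho(S').$$

Throughout, we assume that $\rho([r])=m$ and that $\rho(\{j\})\ge1$ for every $j$. A wiring is *admissible* if

$$|w^{-1}(S)|\le\rho(S)\qquad\text{for all }S\subseteq[r]. \tag{3}$$

Thus $\rho(S)$ limits the number of addresses that the lines in $S$ may serve. The ordinary multiplexer is the *permutation case*, in which $m=r$ and $\rho(S)=|S|$.

We use the following notation.

1) $N(\rho)$ is the least number of automata in a model that represents all tasks with admissible wirings.
2) $N_+(\rho)$ is the least number when only the tasks without inversions must be represented.
3) $N_3(\rho)$ is the least number for the tasks in 1) when $\theta$ must lie in $\{-1,0,1\}^d$.
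4) $U(\rho)$ is the minimum, over all orderings $e_1,\dots,e_r$ of the lines, of
$$\rho(\{e_1\})+\rho(\{e_1,e_2\})+\dots+\rho(\{e_1,\dots,e_r\}). \tag{4}$$

Minimizing (4) is the *minimum linear ordering problem* of Iwata, Tetali, and Tripathi [7].

## III. Number of Automata Required Under a Wiring Constraint

The model of [1] makes the weight of every unselected line vanish. With a threshold, it is enough for the selected line to outweigh the others. We therefore rank the lines, and silence each line only at the addresses served by lines of lower rank. Polynomials with prescribed zeros are a classical tool for upper bounds on sign-rank [8], and geometrically increasing weights are the usual way of implementing a priority order.

### A. Construction

Number the lines so that the order $1,\dots,r$ minimizes (4), and put $k_j=\rho([j])$. The terms are

$$M^j a^i y_j,\qquad 1\le j\le r,\quad 0\le i<k_j, \tag{5}$$

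where $M$ is chosen below. There are $U(\rho)$ of them.

Given an admissible task, let $T_j=w^{-1}([j])$. By (3), $|T_j|\le k_j$. Hence there is a polynomial $p_j$ of degree less than $k_j$ such that, for $a\in T_j$,

$$p_j(a)=\begin{cases}\sigma(a),& w(a)=j,\\ 0,& w(a)<j.\end{cases}$$

Fix such polynomials for every task, and let $\theta$ consist of their coefficients. Let $C\ge1$ bound $|p_j(a)|$ over all tasks, all $j$, and all $a\in[m]$. Put $M=C+1$. Then

$$\langle\theta,\phi(a,y)\rangle=\sum_{j=1}^r M^jp_j(a)\,y_j. \tag{6}$$

Suppose that $w(a)=j$. The summands with index above $j$ vanish, and the $j$th summand is $M^jf_{w,\sigma}(a,y)$. The others total at most $C(M+\dots+M^{j-1})=M^j-M$ in absolute value. So (2) holds, and $N(\rho)\le U(\rho)$.

### B. Theorem 1

*For every $\rho$ as in Section II-A,*

$$N(\rho)=U(\rho).$$

*In particular, $N(\rho)=r(r+1)/2$ in the permutation case.*

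### C. Theorem 2

*For every $\rho$ as in Section II-A,*

$$U(\rho)-m-r+2\le N_+(\rho)\le U(\rho).$$

*In the permutation case,*

$$\frac{r(r-1)}2+1\le N_+(\rho)\le\frac{r(r+1)}2-1.$$

### D. Proof

Both theorems are proved in Part A of the Appendix.

### E. Comment

The lower bounds place no restriction on the terms or on the action sets. The construction may use action sets of exponential size, a cost that is addressed in Section IV.

The threshold is essential to the saving. In the permutation case, the matrix of tasks against inputs factors as $P\Phi^T$. The rows of $P$ are the signed permutation matrices, and the rows of $\Phi$ are the matrices having $y$ in row $a$ and zeros elsewhere, all read as vectors. Each factor has $r^2$ orthogonal columns of equal length, so the product has $r^2$ equal nonzero singular values. A linear model without a threshold therefore needs $r^2$ terms. Forster's bound, which is the ratio of the Frobenius norm to the spectral norm, equals $r$.

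Theorem 1 also measures the cost of letting addresses share lines. Suppose that $m=r$ and that a line may serve at most $c$ addresses, where $c$ divides $r$. Then $\rho(S)=\min(r,c|S|)$, and

$$N(\rho)=\Big(1-\frac1{2c}\Big)r^2+\frac r2. \tag{7}$$

The count $r^2$ is reached only at $c=r$, where the wiring is unrestricted.

For other constraints the best ranking of the lines can be hard to find. Farhadi *et al.* [9] proved that minimizing (4) is NP-hard when $\rho$ is the rank function of the graphic matroid of a given graph. By Theorem 1, computing the least team size from such a description is NP-hard as well.

## IV. Teams With Three Actions per Automaton

The automata of [1] have only three actions, whereas (6) relies on exact cancellation among many coefficients. We now show that the saving survives with three actions. The polynomials are replaced by random tables of functions, in which an address can be separated from the others by a short combination with small integer coefficients. The few addresses for which this fails are handled by a small set of low-priority terms.

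### A. Theorem 3

*There is an absolute constant $C_0$ with the following property. If $\rho$ is as in Section II-A and $\rho(\{j\})=1$ for every $j$, so that $\rho$ is a matroid rank function, then*

$$U(\rho)\le N_3(\rho)\le U(\rho)+\frac{C_0\,r^2}{(\ln r)^{1/4}}.$$

### B. Proof

The proof is given in Part B of the Appendix.

### C. Comment

Together with Theorem 2, this shows that the least number of three-action automata for the ordinary multiplexer is $(1/2+o(1))r^2$, with or without inversions. A single model represents every task on every input.

The error term decreases slowly, so Theorem 3 is only an asymptotic statement. Its terms also have widely different magnitudes, although these are fixed in advance and need not be learned.

## V. Numerical Results

Table I compares the team sizes in the permutation case. The last two columns come from Theorems 1 and 2, and allow more than three actions.

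**TABLE I**

| Inputs | $r$ | Minterm model | Reduced model of [1] | Minimum, with inversions | Minimum, without inversions |
|---|---|---|---|---|---|
| 6 | 4 | 64 | 16 | 10 | 7 to 9 |
| 11 | 8 | 2048 | 64 | 36 | 29 to 35 |
| 20 | 16 | 1048576 | 256 | 136 | 121 to 135 |

As an illustration, consider Task 3 of [1]. Number its addresses $a=0,1,2,3$, and call its data lines $y_1,\dots,y_4$ in order of increasing index. The four addresses select $y_3,y_2,y_1,y_4$, respectively. The task is the sign of

$$y_1+2(2-a)\,y_2+3(a-1)(a-2)\,y_3+2a(a-1)(a-2)\,y_4.$$

The weights of the lines at the four addresses are $(1,4,6,0)$, $(1,2,0,0)$, $(1,0,0,0)$, and $(1,-2,6,12)$. In each case the selected line outweighs all the others together. The same ten terms $a^iy_j$, $0\le i<j\le4$, serve for all 384 tasks with these address lines, including those with inversions.

## VI. Conclusion

For linear threshold models with known address lines, the $r^2$ automata of [1] can be reduced by a factor tending to two, and by no more. This remains true with three actions per automaton. When inversions are allowed and the action sets are unrestricted, the least team size under any integer polymatroid constraint is given exactly by a linear ordering problem.

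Three questions remain. For permutations without inversions, our bounds differ by $r-2$. For three actions, the lower order term is not determined. Finally, we have not analyzed how quickly a team learns in the new models. A task may have several optimal action sets there, whereas the convergence proof in [1] assumes a unique one.

## Appendix

### A. Proofs of Theorems 1 and 2

The lower bounds are obtained from a polytope of fractional wirings. On one part of its boundary, a model with $d$ automata supplies a nowhere vanishing odd map into $\mathbb R^d$. On the rest, submodularity supplies such a map into a space of dimension

$$V=mr-U(\rho).$$

We combine the two maps and apply the Borsuk–Ulam theorem in the following form [10]: if a continuous odd map sends the boundary of a $p$-dimensional origin-symmetric polytope into $\mathbb R^q\setminus\{0\}$, then $q\ge p$. Building the map on a barycentric subdivision follows the pattern of Tucker's lemma [10].

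The first lemma is a form of Rado's transversal theorem for polymatroids [11], [12]. We include the standard proof.

**Lemma 1:** *Let $Y$ be a nonnegative $m\times r$ matrix. Suppose that each row sums to at most 1, and that the entries in each set $S$ of columns sum to at most $\rho(S)$. Then there is an admissible wiring $w$ such that $Y_{a,w(a)}>0$ for every row $a$ with sum 1.*

*Proof:* Let $A_a$ be the support of row $a$ if that row sums to 1, and let $A_a=[r]$ otherwise. Write $A(I)=\bigcup_{a\in I}A_a$. Then

$$\rho(A(I))\ge|I|\qquad\text{for all }I\subseteq[m]. \tag{8}$$

Indeed, either $A(I)=[r]$, or the rows in $I$ place a total mass of $|I|$ in the columns $A(I)$.

Delete elements from the sets $A_a$ for as long as (8) is preserved. Suppose that some $A_a$ still contains distinct elements $e$ and $e'$. Since neither can be deleted, there are sets $I,I'$ not containing $a$ such that

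$$S=A(I)\cup(A_a\setminus\{e\}),\qquad S'=A(I')\cup(A_a\setminus\{e'\})$$

satisfy $\rho(S)\le|I|$ and $\rho(S')\le|I'|$. Now $S\cup S'=A(I\cup I'\cup\{a\})$ and $S\cap S'\supseteq A(I\cap I')$. By (8),

$$\rho(S\cup S')+\rho(S\cap S')\ge|I|+|I'|+1,$$

which contradicts submodularity.

Hence each $A_a$ ends as a single element $w(a)$. Applying (8) to $I=w^{-1}(S)$ gives (3). ∎

Let $Q$ be the set of real $m\times r$ matrices $X$ that satisfy

$$\sum_{j}|X_{aj}|\le1\qquad(a\in[m]), \tag{9}$$

$$\sum_a\sum_{j\in S}|X_{aj}|\le\rho(S)\qquad(\emptyset\ne S\subseteq[r]). \tag{10}$$

This is an origin-symmetric polytope with $0$ in its interior. Fix a nonzero linear space $\Lambda$ of $m\times r$ matrices.

A *face* will mean a nonempty proper face of $Q\cap\Lambda$. Let $b_F$ be the centroid of the vertices of a face $F$. It lies in the relative interior of $F$, and $b_{-F}=-b_F$. Call $F$ *full* if some row constraint (9) is tight at $b_F$.

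**Lemma 2:**

*(a) If a constraint (9) or (10) is tight at $b_F$, then it is tight throughout $F$, and no entry occurring in it takes both signs on $F$.*

*(b) Each nonfull face $F$ can be given a position $\pi_F\in[m]\times[r]$ and a sign $s_F$, with $\pi_{-F}=\pi_F$ and $s_{-F}=-s_F$, so that the following holds. Along any chain of nonfull faces, at most $V$ distinct positions occur, and no position occurs with both signs.*

*Proof:* (a) Write the constraint as $\sum_{\pi\in I}|X_\pi|\le c$. Choose signs $\tau_\pi$ with $\tau_\pi(b_F)_\pi=|(b_F)_\pi|$. The linear function $\sum_{\pi\in I}\tau_\pi X_\pi$ is at most $c$ on $F$ and equals $c$ at a relative interior point. It therefore equals $c$ throughout $F$. This forces $\tau_\pi X_\pi=|X_\pi|$ for all $\pi\in I$ and $X\in F$.

(b) Let $F$ be nonfull. Since $b_F$ is a boundary point, (10) is tight at $b_F$ for some nonempty set. The left side of (10) is additive in $S$ and the right side is submodular. Hence the union of two tight sets is tight, and there is a largest tight set $S_F$.

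The entries of $b_F$ in the columns $S_F$ have total absolute value $\rho(S_F)\ge1$, and each row contributes less than 1. So more than $\rho(S_F)$ rows contribute. It follows that $b_F$ has a nonzero entry in the rectangle

$$R(S_F),\qquad\text{where } R(S)=[\,m-\rho(S)\,]\times S.$$

Let $\pi_F$ be the lexicographically first position of such an entry, and let $s_F$ be the sign of that entry. These choices have the required symmetry.

If $F\subseteq F'$ are nonfull, part (a) gives $S_{F'}\subseteq S_F$. The sets $S_F$ along a chain are therefore nested, and are initial segments of a single ordering $e_1,\dots,e_r$. In column $e_j$, all their rectangles lie within the first $m-\rho(\{e_1,\dots,e_j\})$ rows. Their union thus has at most

$$\sum_{j=1}^r\big(m-\rho(\{e_1,\dots,e_j\})\big)\le V$$

positions.

Finally, suppose that $F\subseteq F'$ and $\pi_F=\pi_{F'}$. This position lies in a column of $S_{F'}$. By (a), the entry there does not take both signs on $F'$, so $s_F=s_{F'}$. ∎

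**Lemma 3:** *Suppose that every full face $F$ is given a task $f_F=f_{w_F,\sigma_F}$ such that*

$$\sigma_F(a)\,(b_F)_{a,w_F(a)}>0\quad\text{for every row $a$ that is tight at }b_F. \tag{11}$$

*Suppose that a model $\phi$ represents each $f_F$ by a vector $\theta_F$. Let $W$ be a linear space containing all the differences $\theta_F-\theta_{-F}$. Then*

$$\dim W+V\ge\dim\Lambda.$$

*If every face is full, then $\dim W\ge\dim\Lambda$.*

*Proof:* Choose a vector $u_\pi\in\mathbb R^V$ for each position $\pi$, so that any $V$ or fewer of these vectors are linearly independent. Distinct points of the moment curve will do. (If $V=0$, every face is full by Lemma 2(b).) Define

$$\Psi(b_F)=\begin{cases}(\theta_F-\theta_{-F},\ 0),&F\text{ full},\\ (0,\ s_Fu_{\pi_F}),&F\text{ nonfull}.\end{cases}$$

Extend $\Psi$ affinely over the simplices of the barycentric subdivision. This gives a continuous odd map from the boundary of $Q\cap\Lambda$ into $W\times\mathbb R^V$.

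We show that $\Psi$ has no zero. Each boundary point is a convex combination, with positive coefficients, of $b_{F_1},\dots,b_{F_t}$ for some chain $F_1\subset\dots\subset F_t$.

Suppose first that $F_t$ is full, with tight row $a$. By Lemma 2(a), row $a$ is tight at every $b_{F_i}$. Moreover, there is a $y\in\{-1,1\}^r$ such that $y_jX_{aj}=|X_{aj}|$ for all $j$ and all $X\in F_t$. Applying (11) to $F_i$ and to $-F_i$ gives

$$f_{F_i}(a,y)=1,\qquad f_{-F_i}(a,y)=-1.$$

By (2), $\langle\theta_{F_i}-\theta_{-F_i},\phi(a,y)\rangle>0$ for every $i$. Hence the first component of $\Psi$ is nonzero.

Suppose next that $F_t$ is nonfull. By Lemma 2(b), the second component of $\Psi$ is a combination of at least one and at most $V$ distinct vectors $u_\pi$, each with a nonzero coefficient. Hence it is nonzero.

The Borsuk–Ulam theorem now gives the first inequality. If every face is full, the second component can be omitted, which gives the second. ∎

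**Proof of Theorem 1:** The upper bound is the construction of Section III-A.

For the lower bound, consider a model with $d$ automata that represents all admissible tasks. Let $\Lambda$ be the space of all $m\times r$ matrices. For a full face $F$, apply Lemma 1 to the matrix of absolute values of $b_F$, and call the resulting wiring $w_F$. On each tight row, choose $\sigma_F(a)$ so that (11) holds, and choose it arbitrarily on the other rows. Lemma 3 with $W=\mathbb R^d$ gives $d+V\ge mr$, that is, $d\ge U(\rho)$. ∎

**Proof of Theorem 2:** Consider a model with $d$ automata that represents all admissible tasks without inversions. Each such task has output 1 at the input $z=(1,(1,\dots,1))$. We may therefore rescale the representing vectors so that $\langle\theta,\phi(z)\rangle=1$. Their differences then lie in a space $W$ of dimension $d-1$.

Let $\Lambda$ consist of the matrices with zero row sums and zero column sums. It has dimension $(m-1)(r-1)$. For $X\in\Lambda$, the matrix $2\max(X,0)$ has the same row and column sums as the matrix of absolute values of $X$. So Lemma 1 applies to $2\max(b_F,0)$, and gives (11) with $\sigma_F\equiv1$. By Lemma 3,

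$$d-1+V\ge(m-1)(r-1),$$

which is the general lower bound. The general upper bound follows from Theorem 1.

In the permutation case, take instead for $\Lambda$ the symmetric matrices with zero row sums. This space has dimension $r(r-1)/2$, and the tasks $f_F$ are obtained as before. If (10) is tight for $S$, then by symmetry the rows indexed by $S$ have total absolute value $|S|$, so each of them is tight. Every face is therefore full, and Lemma 3 gives $d-1\ge r(r-1)/2$.

For the upper bound in this case, use Section III-A with $\sigma\equiv1$. The polynomial $p_1$ is the constant 1, and $p_r$ is the indicator of one address. Thus $p_1=\sum_a p_r(a)$ for every task, and all the vectors $\theta$ lie in one hyperplane through the origin. Projecting $\phi$ orthogonally onto this hyperplane removes one term. ∎

### B. Proof of Theorem 3

Three lemmas are needed. The first turns small integer coefficients into coefficients in $\{-1,0,1\}$. The second provides tables that replace the polynomials $p_j$ for almost all lines. The third handles the remaining lines.

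**Lemma 4:** *Let $q$ be an odd prime, $k\le q^3$, and $1\le L\le q$. There is a list of $Lq^2$ vectors in $\{0,1\}^k$ with the following property. Every $c\in\mathbb Z^k$ with $\|c\|_1\le L$ is a combination, with coefficients in $\{-1,0,1\}$, of these vectors and the $k$ unit vectors.*

*Proof:* It suffices to treat $k=q^3$, since coordinates can be deleted afterwards. Index the coordinates by the points of $\mathbb F_q^3$. Choose $L$ directions of the form $(1,u,u^2)$; any three distinct directions of this form are linearly independent. The list consists of the indicators of the $Lq^2$ affine lines having the chosen directions.

Let $\lambda$ be one of these affine lines and let $p$ be a point. At most one of the $L$ lines through $p$ meets $\lambda$ at a point other than $p$. This is clear if $p\in\lambda$. If $p\notin\lambda$, two such lines together with $\lambda$ would give three distinct coplanar directions.

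Write $c=\sum_i s_i\mathbf 1_{\{p_i\}}$, with at most $L$ summands and $s_i=\pm1$. Choose lines $\lambda_i\ni p_i$ successively, so that the sets $\lambda_i\setminus\{p_i\}$ are pairwise disjoint. This is possible because each earlier line excludes at most one of the $L$ candidates. The chosen lines are distinct because $q\ge3$. Then

$$c=\sum_i s_i\Big(\mathbf 1_{\lambda_i}-\sum_{p\in\lambda_i\setminus\{p_i\}}\mathbf 1_{\{p\}}\Big)$$

is the required combination. ∎

From now on, $n$ is a sufficiently large power of two and $\ell=\ln n$. A *table* is a list of integer-valued functions on $[n]$. For $a\in T\subseteq[n]$, a table *isolates $a$ in $T$* if some combination of its functions, with coefficients in $\{-1,0,1\}$, is nonzero at $a$ and zero on $T\setminus\{a\}$.

The next lemma combines short algebraic blocks with sparse checks that repair the failed blocks. Two-layer designs of this kind are familiar from erasure coding; see, for example, [13].

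**Lemma 5:** *For each integer $1\le t\le2n$, there is a random table with at most $t+O(n/\ell^{1/4})$ functions such that the following holds. For each fixed $a\in T\subseteq[n]$ with $|T|\le t$, the table fails to isolate $a$ in $T$ with probability at most $\exp(-\ell^5/4)$.*

*Proof:* Let $b$ be the power of two with $\ell^{3/4}\le b<2\ell^{3/4}$, and put

$$\varepsilon=\ell^{-1/4},\qquad h=\lceil\ell^6\rceil,\qquad\Delta=\lceil\ell^5\rceil,\qquad\kappa=\lceil(t/n+\varepsilon)b\rceil.$$

Choose a uniformly random bijection $[n]\to[n/b]\times[b]$. It places each $x\in[n]$ in a *group* of size $b$, at a position $u(x)\in[b]$. Independently, choose $\Delta$ independent uniformly random maps from $[n]$ to $[\lceil n/h\rceil]$. Start with the following functions:

1) $\mathbf 1_G(x)\,u(x)^i$, for each group $G$ and each $0\le i<\kappa$;
2) the indicator of each fibre of each of the $\Delta$ maps.

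Their number is

$$k\le t+\varepsilon n+n/b+\Delta\lceil n/h\rceil=t+O(n/\ell^{1/4}).$$

In particular, $k\le3n$.

Call a group *crowded* if it contains more than $\kappa$ elements of $T$. Put $\nu=\lceil n/(4hb)\rceil$. The union of $\nu$ specified groups is a uniformly random set of size $\nu b$. If all these groups are crowded, the proportion of this set that lies in $T$ exceeds its mean by at least $\varepsilon$. By Hoeffding's inequality for sampling without replacement [14], this has probability at most $\exp(-2\varepsilon^2\nu b)$.

There are at most $(4eh)^\nu$ choices of $\nu$ groups, and $\varepsilon^2b\ge\ell^{1/4}$. So the probability that there are $\nu$ or more crowded groups is at most $e^{-\nu}\le e^{-\sqrt n}$. Outside this event, fewer than $n/(4h)$ elements lie in crowded groups. Fix a bijection with this property.

For one of the random maps, consider the fibre $B$ containing $a$. Every other element belongs to $B$ with probability at most $h/n$. Thus $B\setminus\{a\}$ meets a crowded group with probability at most $1/4$. By Markov's inequality, it has more than $2h$ elements with probability at most $1/2$. Except with probability $(3/4)^\Delta$, one of the $\Delta$ maps therefore gives a fibre $B$ for which neither event occurs. Fix such a fibre.

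Let $x\in(B\cap T)\setminus\{a\}$, and let $G$ be its group. Since $G$ is not crowded, the polynomial

$$\prod_{x'\in(T\cap G)\setminus\{x\}}\big(u-u(x')\big)$$

has degree less than $\kappa$. Its coefficients have total absolute value at most $(b+1)!$. Its value at $u(x)$ is a nonzero integer dividing $(u(x)-1)!\,(b-u(x))!$, and hence dividing $b!$.

An integer multiple of this polynomial thus gives an integer combination $\psi_x$ of the functions in 1) that equals $b!$ at $x$ and vanishes on $T\setminus\{x\}$. The coefficients of $\psi_x$ have total absolute value at most $b!\,(b+1)!$. The function

$$b!\,\mathbf 1_B-\sum_{x\in(B\cap T)\setminus\{a\}}\psi_x$$

equals $b!$ at $a$ and vanishes on $T\setminus\{a\}$. Its coefficient vector is integral, with $\ell_1$ norm at most

$$L=b!+2h\,b!\,(b+1)!=n^{o(1)}.$$

Choose a prime $q$ with $3n\le q^3=O(n)$, so that $L\le q$ for large $n$. For each vector supplied by Lemma 4, append to the table the corresponding sum of the $k$ initial functions. This step does not depend on $a$ or $T$, and it adds $n^{2/3+o(1)}$ functions. By Lemma 4, the enlarged table isolates $a$ in $T$.

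The total failure probability is at most $e^{-\sqrt n}+(3/4)^\Delta\le\exp(-\ell^5/4)$. ∎

The last lemma is a weak form of the conflict resolution theorem of Komlós and Greenberg [15]. A short proof suffices for this form.

**Lemma 6:** *For $1\le s\le n$, there are sets $B_1,\dots,B_J\subseteq[n]$, with $J=O(s\ell^2)$, such that the following procedure empties every $D\subseteq[n]$ with $|D|\le s$. For $i=1,\dots,J$ in turn, if $B_i$ contains exactly one remaining element of $D$, remove that element.*

*Proof:* Use $R=\lceil100s\ell\rceil$ independent rounds. Each round consists of independent random sets of densities $1/2,1/4,\dots,1/(2n)$.

Suppose that $v\ge1$ elements remain at the start of a round. One of the densities $p$ satisfies $1/4<vp\le1/2$. The corresponding set contains exactly one of the $v$ elements with probability at least $vp(1-vp)\ge3/16$. In that event, the round removes at least one element.

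A fixed $D$ therefore fails to be emptied with probability at most $\Pr[\mathrm{Bin}(R,3/16)<s]$. By the Chernoff bound, this is at most $e^{-3R/128}<n^{-2s}$. There are at most $n^{2s}$ choices of $D$, so some list works for all of them. ∎

**Proof of Theorem 3:** The lower bound follows from Theorem 1.

For the upper bound, note that $m\le r$ and that every admissible wiring is injective. The terms $\mathbf 1_{\{a'\}}(a)\,y_j$ show that $N_3(\rho)\le r^2$, so we may assume that $r$ is large. Let $n$ be the power of two with $r\le n<2r$, and regard the addresses as elements of $[n]$. Put $s=\lceil n/\ell^3\rceil$.

Number the lines as in Section III-A, with $k_j=\rho([j])$. For each line $j$, draw an independent table $H_j$ from Lemma 5 with $t=k_j+s$.

Given an admissible wiring $w$, put $T_j=w^{-1}([j])$. For each line $j$ that is used, let $a_j$ be its address. We construct a set $D$ of *deferred* addresses, starting from $D=\emptyset$. As long as $|D|<s$ and some used line $j$ satisfies

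$$a_j\notin D\quad\text{and}\quad H_j\text{ does not isolate }a_j\text{ in }T_j\cup D,$$

add one such $a_j$ to $D$.

Suppose that $D$ reaches size $s$. Then there are distinct lines $j_1,\dots,j_s$ such that, for each $i$, the table $H_{j_i}$ fails to isolate $a_{j_i}$ in

$$T_{j_i}\cup\{a_{j_1},\dots,a_{j_{i-1}}\}.$$

This set has at most $k_{j_i}+s$ elements, and it is determined by $w$ and the sequence of lines. For a fixed wiring and a fixed sequence, the $s$ failures concern independent tables. Their joint probability is at most

$$\exp(-s\ell^5/4)\le\exp(-n\ell^2/4).$$

There are at most $n^{n+s}\le e^{2n\ell}$ choices of the wiring and the sequence. For large $n$, we can therefore fix the tables so that the procedure stops with $|D|<s$ for every admissible wiring.

Let $C\ge1$ bound the absolute values of all $\{-1,0,1\}$ combinations of any one table, and put $M=C+1$. Take $B_1,\dots,B_J$ from Lemma 6. The model has the terms

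$$M^j\eta(a)\,y_j\qquad(j\in[r],\ \eta\in H_j), \tag{12}$$

$$2^{-i}\mathbf 1_{B_i}(a)\,y_j\qquad(j\in[r],\ i\in[J]). \tag{13}$$

Their number is at most

$$\sum_{j=1}^r\big(k_j+s+O(n/\ell^{1/4})\big)+rJ=U(\rho)+O\big(r^2/(\ln r)^{1/4}\big).$$

It remains to choose the coefficients for a task $(w,\sigma)$. Let $D$ be its final deferred set. For each used line $j$ with $a_j\notin D$, the stopping rule gives a $\{-1,0,1\}$ combination $\psi_j$ of $H_j$ that is nonzero at $a_j$ and zero on the rest of $T_j\cup D$. Changing its sign if necessary, we may assume that $\sigma(a_j)\psi_j(a_j)\ge1$. For all other lines put $\psi_j=0$. This fixes the coefficients of (12).

Next run the procedure of Lemma 6 on $D$. If step $i$ removes $a_j$, give the term $(i,j)$ of (13) the coefficient $\sigma(a_j)$. Give all other terms of (13) the coefficient 0. At most one term is active for each $i$, so the terms (13) total less than 1 in absolute value.

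Consider an address $a=a_j\notin D$. Every $\psi_{j'}$ with $j'>j$ vanishes at $a$. Line $j$ contributes, through (12), a quantity with the correct sign and absolute value at least $M^j$. Everything else totals less than $M^j-M+1<M^j$ in absolute value. So (2) holds at $a$.

Finally, consider an address $a\in D$, removed at step $i$. All the $\psi_j$ vanish at $a$. An earlier step that removed an element used a set containing no other remaining element, so that set does not contain $a$. Step $i$ contributes $2^{-i}f_{w,\sigma}(a,y)$, and the later steps total less than $2^{-i}$ in absolute value. So (2) holds at $a$ as well. ∎
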